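\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[a4paper,textwidth=15cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\win}{\geq_{win}}

\title{Beyond transform orders: an exact condition for the stochastic monotonicity of statistical functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The star and dispersive orders are the standard sufficient conditions for sample measures of inequality and dispersion to be stochastically ordered at every sample size. We replace them by a weaker condition, called the window order, and prove that it is necessary and sufficient. The result concerns invariant quasi-convex functionals, such as the Gini and generalized entropy indices, and log-concave distributions, with a monotone likelihood ratio assumption in the scale case. We also show that the window order is equivalent to the Lorenz order up to a universal contraction, which is false for the star order. As an application, we obtain finite sample unbiasedness of tests of uniformity against beta alternatives that transform orders cannot handle.
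\end{abstract}

\textbf{Keywords}: Gini index, log-concavity, Lorenz order, peakedness, star order, unbiased test.

\section{Introduction}

The inequality or the dispersion of a distribution $F$ is usually summarized by a functional $T(F)$, and estimated by $T(\F_n)$, where $\F_n$ is the empirical cumulative distribution function (CDF). To control the size or the power of a test based on $T(\F_n)$ for a given $n$, one needs to know how the law of this statistic changes with $F$. The basic question is for which pairs $F,G$ the relation $T(\F_n)\geq_{st}T(\G_n)$ holds, where $\geq_{st}$ is the usual stochastic order.

The classical answers rest on coupling the two samples through the map $F^{-1}\circ G$. In this way, \cite{mop} showed that the star order yields majorization of the normalized samples, and \cite{bart} compared spacings under the dispersive order. More recent work deals with the Greenwood statistic \citep{akp,skow} and with estimators of variability \citep{baz}. The general form of the argument is Theorem~1 of \cite{lao}: if $F$ dominates $G$ in a transform order, and $T$ preserves the extension of that order to empirical CDFs, then $T(\F_n)\geq_{st}T(\G_n)$. For inequality measures, this requires the star order. The same authors show by a numerical example that the Lorenz order is not enough, so the right condition lies somewhere between the two. A different approach, based on peakedness \citep{birnbaum,sherman,kanter}, avoids the coupling, but requires distributions and sets that are symmetric about the origin.

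Our main result, Theorem~\ref{main} in Section~\ref{sec:main}, determines the right condition for log-concave distributions, under a monotone likelihood ratio assumption on $G$ in the scale case. All invariant quasi-convex functionals are stochastically ordered, for all $n$, if and only if $F$ and $G$ satisfy an explicit family of one-dimensional inequalities, which we call the window order. This class of functionals contains every family of indices treated in Section~3 of \cite{lao}. The window order is strictly weaker than the star order, and the conclusion also holds for observations that are not identically distributed. Our setting is narrower than that of their theorem, which allows arbitrary distributions and other transform orders. We show, however, that their hypothesis cannot be weakened without restricting the functionals, and that our criterion can fail without log-concavity.

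In Section~\ref{sec:ineq} we apply the result to inequality and dispersion measures, and we quantify the gain. By Theorem~\ref{univ}, the Lorenz order implies the window order once the less unequal variable is contracted towards its mean by a universal factor, whereas no factor works for the star order. Section~\ref{sec:tests} deals with least favorable distributions and unbiasedness, and computes the window order exactly in an example.

\section{Main results}\label{sec:main}

Two settings will be treated together:
\begin{center}
\begin{tabular}{llll}
\textit{scale case}: & $D=(0,\infty)$, & $c\diamond x=cx$, & $\omega(x)=x$;\\
\textit{location case}: & $D=\R$, & $c\diamond x=c+x$, & $\omega(x)=1$.
\end{tabular}
\end{center}
In both, $(D,\diamond)$ is a group with invariant measure $dx/\omega(x)$. The random variables $X$ and $Y$ take values in $D$ and have absolutely continuous CDFs $F$ and $G$. The star order $X\geq_*Y$ means that $F^{-1}\circ G(y)/y$ is nondecreasing on the support of $G$, and the dispersive order $X\geq_{disp}Y$ means the same for $F^{-1}\circ G(y)-y$. We write $\geq_{tr}$ for the former in the scale case and for the latter in the location case.

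A distribution is \textit{log-concave} if it has a log-concave density. We call $G$ \textit{regular} if it is log-concave and, in the scale case, $\log Y$ is log-concave too. The extra condition says that the scale family of $G$ has monotone likelihood ratio. It holds for the gamma, Weibull and beta distributions with shape parameters at least 1, and for every nonincreasing log-concave density on $(0,\infty)$. We shall use the theorem of \cite{prekopa} that marginals of log-concave functions are log-concave.

For $x\in D^n$, with mean $\bar x$ and order statistics $x_{(i)}$, let $T(x)$ be the value of the functional $T$ at the empirical CDF of $x$. This is a symmetric function of $x$. We denote by $\Q$ the class of functionals that, for each $n$, are
\begin{itemize}
\item \textit{invariant}: $T(c\diamond x_1,\ldots,c\diamond x_n)=T(x)$ for every $c\in D$;
\item \textit{quasi-convex}: $\{x\in D^n:T(x)\leq t\}$ is convex for every $t$.
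\end{itemize}
Convex sets have Lebesgue-null boundaries, so no measurability problem arises. Simple members of $\Q$ are the weighted ranges
\[
R_w(x)=\frac{\max\{x_{(n)}-\bar x,\;w(\bar x-x_{(1)})\}}{\omega(\bar x)},\qquad w>0.
\]

\subsection{The window order}

For a bounded measurable function $p\geq0$ on $D$, let
\[
M_F(p)=\sup_{c\in D}\E\,p(c\diamond X).
\]
In the location case, indicators of intervals give L\'evy's concentration function. We need a slightly larger family of test functions.

\begin{definition}
A \textit{window} is a function $p(x)=e^{\lambda x}\one_{[a,b]}(x)$, where $\lambda\in\R$ and $a<b$ belong to $D$. We write $X\win Y$, or $F\win G$, if $M_F(p)\leq M_G(p)$ for every window $p$, and call this relation the \textit{window order}.
\end{definition}

This relation is reflexive and transitive, and it is unchanged if $X$ is replaced by $c\diamond X$ or $Y$ by $c\diamond Y$. Our first aim is to show that windows control all log-concave test functions. The scale case of the next lemma is an instance of the extension by \cite{ball} of Busemann's theorem; we include the classical argument.

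\begin{lemma}\label{stationary}
Let $g$ be a positive, integrable, log-concave $C^1$ function on $\R$. Let $p\geq0$ be bounded, with compact support in $D$, and set $\varphi(c)=\int_Dp(c\diamond y)g(y)\,dy$. The derivative of $\varphi$ at the identity of $D$ is $-\int p\,(\omega g)'$. If $p$ is a window, every stationary point of $\varphi$ is a global maximum.
\end{lemma}
\begin{proof}
We have $\varphi(c)=\int p(x)g(x-c)\,dx$ in the location case and $\varphi(c)=\int p(x)g(x/c)\,dx/c$ in the scale case, which gives the derivative. Let $p$ be a window. In the location case, $\varphi$ is positive and log-concave, and we are done. In the scale case, it suffices to prove that $1/\varphi$ is midpoint convex.

Fix $c_0,c_1>0$, and put $c=(c_0+c_1)/2$ and $\varphi_i=\varphi(c_i)$. Let $y_i(u)$ be the quantile function of the density $p(c_iy)g(y)/\varphi_i$, so that $p(c_iy_i)g(y_i)y_i'=\varphi_i$ on $(0,1)$. Define $\theta=y_0/(y_0+y_1)$ and $y=2y_0y_1/(y_0+y_1)$. Then $y=(1-\theta)y_0+\theta y_1$, $cy=(1-\theta)c_0y_0+\theta c_1y_1$, and
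\[
y'=2(1-\theta)^2y_0'+2\theta^2y_1'\geq2\big((1-\theta)y_0'\big)^{1-\theta}(\theta y_1')^{\theta}.
\]
By log-concavity, and because geometric means dominate harmonic means,
\[
p(cy)g(y)y'\geq2\big((1-\theta)\varphi_0\big)^{1-\theta}(\theta\varphi_1)^\theta\geq\frac{2}{1/\varphi_0+1/\varphi_1}.
\]
Integration over $u\in(0,1)$ gives $1/\varphi(c)\leq(1/\varphi_0+1/\varphi_1)/2$.
\end{proof}

The next proof uses the localization method of \cite{ls}. The splitting argument in its second step is due to \cite{fg}.

\begin{lemma}\label{local}
If $G$ is log-concave and $X\win Y$, then $M_F(p)\leq M_G(p)$ for every bounded log-concave function $p$ on $D$.
\end{lemma}
\begin{proof}
Suppose that $M_F(p)>M_G(p)$. By monotone convergence, we may assume that $p$ has compact support in $D$.

\textit{Step 1: smoothing.} Let $\tilde X=\Gamma\diamond X$, where $\Gamma$ is independent of $X$ and has a continuous density supported in a small compact neighborhood of the identity. The law $\tilde F$ of $\tilde X$ has a continuous density $\tilde f$ on $D$, and $M_{\tilde F}\leq M_F$. Since $p$ has at most two discontinuities, $M_{\tilde F}(p)>M_G(p)$ if the neighborhood is small enough.

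Write the density of $G$ as $g=e^{-V}$, with $V$ convex and lower semicontinuous on $\R$. The Moreau envelopes $V_k(x)=\inf_y\{V(y)+k(x-y)^2\}$ are convex and $C^1$, increase to $V$ and, like $V$, grow at least linearly. Hence the functions $g_k=e^{-V_k}\geq g$ satisfy the assumptions of Lemma~\ref{stationary}, and $\int(g_k-g)\to0$. Define $M_k$ as $M_G$, with $g_k$ in place of $g$. For a large $k$, we then have
\begin{equation}\label{smooth}
M_{\tilde F}(p)>M_k(p),\qquad\text{but}\qquad M_{\tilde F}(p_0)\leq M_k(p_0)\ \text{ for every window }p_0.
\end{equation}
The supremum defining $M_k(p)$ is attained, since the function of $c$ involved is continuous and vanishes at both ends of $D$. Replacing $p$ and $\tilde X$ by their images under suitable group elements, we may assume that it is attained at the identity and that $\int p\tilde f>\int pg_k$. Put $s=(\omega g_k)'$ and $h=\tilde f-g_k$. These functions are continuous on $D$, and
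\[
\int ps=0,\qquad\int ph>0.
\]

\textit{Step 2: localization.} Let $I\subset D$ be a compact interval supporting $p$. Let $\mathcal K$ be the set of probability measures $\nu$ on $I$ that are log-concave or point masses and satisfy $\int s\,d\nu=0$. Weak limits of log-concave distributions are log-concave or degenerate \citep{borell}, so $\mathcal K$ is compact. Among the maximizers of $\int h\,d\nu$ over $\mathcal K$, choose one that maximizes the continuous, strictly convex functional $\int_I\nu((-\infty,x])^2\,dx$. Then $\int h\,d\nu>0$, and $\nu$ is not a proper mixture of two distinct members of $\mathcal K$.

Suppose that $\nu$ is a point mass at $x_0$. Since $s(x_0)=0$, the point $x_0$ maximizes the positive log-concave function $\omega g_k$ on $D$. Since $h(x_0)>0$, we have $\omega\tilde f>\max\omega g_k$ on a small compact interval $J$ around $x_0$. Thus
\[
M_k(\one_J)\leq\max(\omega g_k)\int_J\frac{dx}{\omega(x)}<\int_J\tilde f,
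\]
contradicting \eqref{smooth}.

So $\nu$ has a log-concave density $\rho$, with support $[a,b]$. Fix $x_0\in(a,b)$. The number $A=\int_a^{x_0}\rho s$ is nonzero, as otherwise cutting $\rho$ at $x_0$ would split $\nu$ within $\mathcal K$. Let $\ell_\lambda(x)=\frac12\rho(x_0)e^{\lambda(x-x_0)}$ and $\rho_\lambda=\min(\rho,\ell_\lambda)$. The integral $\int\rho_\lambda s$ is continuous in $\lambda$, and tends to $A$ as $\lambda\to-\infty$ and to $-A$ as $\lambda\to\infty$. Choose $\lambda$ where it vanishes. Both $\rho_\lambda$ and $\rho-\rho_\lambda=\ell_\lambda(\rho/\ell_\lambda-1)_+$ are log-concave, the latter because $\log(e^t-1)$ is increasing and concave for $t>0$. Both have positive mass, so their normalizations belong to $\mathcal K$ and must equal $\nu$. Evaluating at $x_0$, we get $\rho_\lambda=\rho/2$, that is, $\rho=2\ell_\lambda$ on $(a,b)$.

Hence $\rho$ is a multiple of a window, and $\int\rho s=0$. By Lemma~\ref{stationary}, $M_k(\rho)=\int\rho g_k<\int\rho\tilde f$, again contradicting \eqref{smooth}.
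\end{proof}

\subsection{A characterization of stochastic monotonicity}

By the \textit{spacings} of $x\in D^n$ we mean the numbers $x_{(i+1)}-x_{(i)}$ in the location case, and $\log x_{(i+1)}-\log x_{(i)}$ in the scale case. The following fact goes back to \cite{mop}.

\begin{lemma}\label{spacings}
Every $T\in\Q$ is a nondecreasing function of the spacings.
\end{lemma}
\begin{proof}
Let each spacing of $x$ be at least the corresponding spacing of $y$. By invariance, assume that $\bar x=\bar y$. Either $x_{(i)}-y_{(i)}$ or $x_{(i)}/y_{(i)}$ is nondecreasing in $i$, so $x_{(i)}-y_{(i)}$ changes sign at most once, from negative to positive. Thus $x$ majorizes $y$, that is, $y$ is a convex combination of permutations of $x$. Symmetry and quasi-convexity give $T(y)\leq T(x)$.
\end{proof}

We also need to know that unequal locations or scales make $T$ stochastically larger. In the location case this follows from \cite{mudholkar}. For related results on the unbiasedness of tests of homogeneity, see \cite{cstraw} and \cite{csack}.

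\begin{lemma}\label{homog}
Let $Y_1,\ldots,Y_n$ be a sample from a regular $G$, and let $T\in\Q$. Then $T(c_1\diamond Y_1,\ldots,c_n\diamond Y_n)\geq_{st}T(Y_1,\ldots,Y_n)$ for all $c_1,\ldots,c_n\in D$.
\end{lemma}
\begin{proof}
Put $(Z_i,\theta_i)=(Y_i,c_i)$ in the location case, and $(Z_i,\theta_i)=(\log Y_i,\log c_i)$ in the scale case. The $Z_i$ have a log-concave density $\gamma$. Let $\Delta(z)$ be the vector of differences between consecutive order statistics of $z$, and fix $t$. By Lemma~\ref{spacings},
\[
P\big(T(c_1\diamond Y_1,\ldots,c_n\diamond Y_n)\leq t\big)=\E\,\beta(\Delta(Z+\theta))
\]
for a nonincreasing indicator function $\beta$. We must show that this is largest at $\theta=0$. Replace $\beta$ by $\E\,\beta(\cdot+\eta\zeta)$, where $\zeta$ has a smooth density with compact support in the positive orthant. As $\eta\downarrow0$ we recover the original expectation, because $\{T\leq t\}$ has a null boundary. So we may assume that $\beta$ is smooth and nonincreasing, with bounded gradient.

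Let $S$ be the set of indices at which $\theta_i$ is largest. Let $\chi_k$ be 1 if the $k$th smallest coordinate of $Z+\theta$ has its index in $S$, and 0 otherwise. By dominated convergence,
\begin{equation}\label{deriv}
\frac{d}{d\tau}\E\,\beta(\Delta(Z+\theta+\tau\one_S))\Big|_{\tau=0}
=\sum_{k=1}^{n-1}\E\big[\partial_k\beta(\Delta(Z+\theta))\,(\chi_{k+1}-\chi_k)\big].
\end{equation}
For $u<v$, $i\in S$ and $j\notin S$, log-concavity gives
\[
\gamma(u-\theta_j)\gamma(v-\theta_i)\geq\gamma(u-\theta_i)\gamma(v-\theta_j).
\]
Exchanging the indices of ranks $k$ and $k+1$, we see that, given the order statistics, $(\chi_k,\chi_{k+1})=(0,1)$ is at least as likely as $(1,0)$. As $\partial_k\beta\leq0$, the derivative \eqref{deriv} is nonpositive. Therefore, lowering the largest coordinates of $\theta$ to the next largest value does not decrease the expectation. After at most $n-1$ such steps all coordinates are equal, which gives the same expectation as $\theta=0$.
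\end{proof}

These lemmas lead to the following characterization.

\begin{theorem}\label{main}
Let $F$ be log-concave and let $G$ be regular. The following are equivalent:
\begin{enumerate}
\item $X\win Y$;
\item $T(\F_n)\geq_{st}T(\G_n)$ for every $T\in\Q$ and every $n$;
\item there are infinitely many $n$ such that $R_w(\F_n)\geq_{st}R_w(\G_n)$ for every $w>0$.
\end{enumerate}
Moreover, if $X_1,\ldots,X_n$ are independent, with possibly different log-concave distributions, and $X_i\win Y$ for each $i$, then $T(X_1,\ldots,X_n)\geq_{st}T(\G_n)$ for every $T\in\Q$.
\end{theorem}
\begin{proof}
We start with the last assertion, which contains the implication from 1 to 2. As in the theory of peakedness \citep{kanter}, we replace one observation at a time, but each new observation is allowed its own location or scale. Fix $t$ and $\eta>0$, and let $A=\{T\leq t\}$. Let $Y_1,\ldots,Y_n$ be a sample from $G$, independent of the $X_i$. Suppose that constants $c_1,\ldots,c_{k-1}$ have been chosen, and put
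\[
p_k(x)=P\big((c_1\diamond Y_1,\ldots,c_{k-1}\diamond Y_{k-1},x,X_{k+1},\ldots,X_n)\in A\big).
\]
The set $A$ is convex and all the densities are log-concave, so $p_k$ is log-concave by Pr\'ekopa's theorem. By Lemma~\ref{local}, there is a constant $c_k\in D$ such that $\E\,p_k(X_k)\leq\E\,p_k(c_k\diamond Y_k)+\eta$. Chaining these $n$ inequalities and applying Lemma~\ref{homog}, we get
\begin{align*}
P((X_1,\ldots,X_n)\in A)&\leq P((c_1\diamond Y_1,\ldots,c_n\diamond Y_n)\in A)+n\eta\\
&\leq P((Y_1,\ldots,Y_n)\in A)+n\eta.
\end{align*}
Now let $\eta\to0$.

Since $R_w\in\Q$, statement 2 implies statement 3. Assume 3, and fix a window $p(x)=e^{\lambda x}\one_{[a,b]}(x)$. For $x\in D^n$, the substitution $m=c\diamond\bar x$ preserves the invariant measure, and
\[
c\diamond x_i=m+\omega(m)\,\frac{x_i-\bar x}{\omega(\bar x)}.
\]
These points have mean $m$. For $m\in(a,b)$, they all lie in $[a,b]$ exactly when $R_{w(m)}(x)\leq(b-m)/\omega(m)$, where $w(m)=(b-m)/(m-a)$. In that case $\prod_ip(c\diamond x_i)=e^{n\lambda m}$. Writing $\varphi_F(c)=\E\,p(c\diamond X)$, we obtain from Fubini's theorem
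\[
\int_D\varphi_F(c)^n\,\frac{dc}{\omega(c)}
=\int_a^be^{n\lambda m}\,P\Big(R_{w(m)}(\F_n)\leq\frac{b-m}{\omega(m)}\Big)\frac{dm}{\omega(m)}.
\]
The same identity holds for $G$. Hence $\|\varphi_F\|_n\leq\|\varphi_G\|_n$ in $L^n(dc/\omega(c))$ for infinitely many $n$. Both functions are continuous, bounded and integrable, so these norms converge to their suprema. This gives $M_F(p)\leq M_G(p)$.
\end{proof}

The proof that 3 implies 1 uses no shape assumption, so the window order is necessary for all absolutely continuous distributions. By Lemma~\ref{spacings} and the coupling $X_i=F^{-1}\circ G(Y_i)$, the relation $X\geq_{tr}Y$ implies statement 2; this is Theorem~1 of \cite{lao} for the class $\Q$. Consequently,
\begin{equation}\label{trwin}
X\geq_{tr}Y\implies X\win Y.
\end{equation}
We shall see that the converse fails in both settings. The last assertion of Theorem~\ref{main} also reaches beyond log-concave $F$. By conditioning on the components, statement 2 holds whenever $F$ is a mixture of log-concave distributions, each dominating $G$ in the window order. Such mixtures may be multimodal or heavy-tailed.

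\section{Stochastic behavior of inequality and dispersion measures}\label{sec:ineq}

We write $X\geq_{cx}Y$ if $\E\phi(X)\geq\E\phi(Y)$ for every convex $\phi$. For positive variables with means $\mu_X$ and $\mu_Y$, the Lorenz order $X\geq_LY$ is the relation $X/\mu_X\geq_{cx}Y/\mu_Y$.

\subsection{Entropy-type and Gini-type indices}

In the scale case, consider
\[
T_\phi(x)=\frac1n\sum_i\phi\Big(\frac{x_i}{\bar x}\Big),\qquad L_v(x)=\frac1{\bar x}\sum_iv_ix_{(i)},
\]
where $\phi$ is convex and $v_1\leq\cdots\leq v_n$. The first family contains the generalized entropy indices and, up to increasing transformations, the Atkinson indices and the Greenwood statistic. The second contains the Gini index, its generalizations and the linear inequality measures. Both families are scale invariant. They are quasi-convex because $\bar x\,T_\phi(x)$ is a sum of perspectives of a convex function, and $\bar x\,L_v(x)$ is a maximum of linear forms. The next result gives the exact range of validity of Corollary~2 of \cite{lao} in our setting, and weakens the hypothesis of their Corollary~3.

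\begin{corollary}\label{indices}
In the scale case, let $F$ be log-concave and $G$ regular. Then $T_\phi(\F_n)\geq_{st}T_\phi(\G_n)$ for every convex $\phi$ and every $n$ if and only if $X\win Y$. In that case, $L_v(\F_n)\geq_{st}L_v(\G_n)$ for all nondecreasing weights $v$, and $X\geq_LY$.
\end{corollary}
\begin{proof}
Both stochastic inequalities follow from $X\win Y$ by Theorem~\ref{main}. Conversely, for $t\geq0$ we have $\{R_w\leq t\}=\{T_\phi\leq0\}$ when $\phi$ is the distance to $[1-t/w,1+t]$, so the ordering of all $T_\phi$ gives statement 3 of the theorem. Finally, take $\phi(x)=(x-t)_+$ and let $n\to\infty$ to obtain $X\geq_LY$.
\end{proof}

In the location case, $\Q$ contains the variance, the range, the Gini mean difference and the absolute central moments of order at least 1. This case may also be applied to $\log X$ and $\log Y$. It then covers lognormal and Pareto incomes, for scale invariant indices that are quasi-convex in the logarithms, such as the mean logarithmic deviation.

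\subsection{How far is the window order from the Lorenz order?}

By \eqref{trwin} and Corollary~\ref{indices}, the window order lies between the star and Lorenz orders. We now show that it is close to the latter. The following lemma is a convenient way of verifying it.

\begin{lemma}\label{jensen}
Let $p(x)=e^{\lambda x}\one_{[a,b]}(x)$ be a window with $\E\,p(X)>0$. Put $m=\E[Xp(X)]/\E\,p(X)$, which lies in $(a,b)$, and $q=e^{-\lambda m}\E\,p(X)$. Then
\begin{equation}\label{qmin}
q=\min_{s\in\R}\E\big[e^{s(X-m)}\one_{[a,b]}(X)\big]\leq1.
\end{equation}
Suppose that there are $c\in D$ and an event $B$ such that $P(B)\geq q$, $c\diamond Y\in[a,b]$ on $B$, and $\E[c\diamond Y\mid B]=m$. Then $\E\,p(X)\leq M_G(p)$. If this last inequality holds for every window, then $X\win Y$.
\end{lemma}
\begin{proof}
The expectation in \eqref{qmin} is convex in $s$, stationary at $s=\lambda$, and at most 1 at $s=0$. By Jensen's inequality, $\E\,p(c\diamond Y)\geq P(B)e^{\lambda m}\geq\E\,p(X)$. For the last claim, note that $x\mapsto p(c\diamond x)$ is a positive multiple of a window, and has the same value of $M_G$ as $p$.
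\end{proof}

\begin{theorem}\label{univ}
There is a universal constant $\varepsilon_0\in(0,1/2]$ with the following property. Let $X$ and $Y$ be log-concave, with common mean $\mu$ and $X\geq_{cx}Y$. Then, in both the scale and the location case,
\[
X\win Y_\varepsilon:=\mu+\varepsilon(Y-\mu)\qquad\text{for }0<\varepsilon\leq\varepsilon_0.
\]
\end{theorem}
\begin{proof}
The letter $C$ denotes universal constants, which may change from line to line. Let $\sigma$ be the standard deviation of $X$. Put $\xi=(X-\mu)/\sigma$ and $W=(Y-\mu)/\sigma$, so that $\xi\geq_{cx}W$ and $\E W^2\leq1$.

A log-concave density with mean 0 and variance 1 is at most 1 everywhere, is at least $1/8$ at 0, and gives mass at least $1/e$ to each side of 0 \citep[Lemmas 5.4 and 5.5]{lv}. We use four consequences.
\begin{itemize}
\item[(a)] The density of $\xi$ satisfies $f_\xi(x)\leq2^{1-|x|/16}$. Indeed, $f_\xi(\pm16)\leq f_\xi(0)/2$, since otherwise the total mass would exceed 1, and the bound follows by log-concavity.
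\item[(b)] $\E(\xi-x)_+\leq eP(\xi>x)$ for $x\geq0$, because the mean residual life is nonincreasing.
\item[(c)] The density of $W$ is at least $1/32$ between its quartiles. Indeed, monotonicity of the hazard and reversed hazard rates gives $f_W(x)\geq f_W(0)\min\{P(W\leq x),P(W>x)\}$.
\item[(d)] In the scale case $\sigma\leq e\mu$, because $1/e\leq P(\xi<0)\leq\mu/\sigma$.
\end{itemize}

Fix a window, with $m$ and $q$ as in Lemma~\ref{jensen}. Set $z=(m-\mu)/\sigma$ and $d=(b-m)/\sigma>0$. By \eqref{qmin},
\begin{equation}\label{chernoff}
q\leq\int_{-\infty}^{z+d}e^{s(x-z)}f_\xi(x)\,dx\qquad\text{for every }s\in\R.
\end{equation}
We first claim that
\begin{equation}\label{claim1}
(1+|z|)\,q\leq Cd.
\end{equation}
Taking $s=1/d$ gives $q\leq ed$. If $d\geq|z|/2$, then $|z|q\leq2d$. Otherwise, keep $s=1/d$, split the integral at $z-|z|/2$ and use (a):
\[
q\leq e^{-|z|/(2d)}+ed\sup_{|x|\geq|z|/2}f_\xi(x)\leq\frac{Cd}{|z|}.
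\]
This proves \eqref{claim1}.

Let $u$ and $v$ be the quantiles of $W$ of orders $(1-q)/2$ and $(1+q)/2$, or the ends of its support if $q=1$. Let $B=\{u\leq W\leq v\}$, so that $P(B)=q$, and let $\bar w=\E[W\mid B]$. Our second claim is that
\begin{equation}\label{claim2}
(1+|z|)(v-\bar w)\leq C\,\frac{b-m}{\sigma},\qquad(1+|z|)(\bar w-u)\leq C\,\frac{m-a}{\sigma}.
\end{equation}
We prove the first inequality; the second follows by applying the same arguments to $-\xi$ and $-W$. If $q\leq1/2$, then $v-u\leq32q$ by (c), and \eqref{claim1} applies. Let $q>1/2$. By (a) and \eqref{chernoff} with $s=\pm1/32$, we have $1/2\leq Ce^{-|z|/32}$, so $|z|\leq C$. Also, $d\geq1/C$ by \eqref{claim1}. Put $x=|z|+d$. Taking $s=0$ in \eqref{chernoff} gives $P(\xi>x)\leq1-q$. By the convex order and (b),
\[
P(W>x+2e)\leq\frac{\E(W-x)_+}{2e}\leq\frac{\E(\xi-x)_+}{2e}\leq\frac{1-q}{2}.
\]
Thus $v\leq|z|+d+2e$, while $|\bar w|\leq\E|W|/q\leq2$. Hence $v-\bar w\leq d+C\leq Cd$, and \eqref{claim2} follows.

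Finally, choose $c$ so that $\E[c\diamond Y_\varepsilon\mid B]=m$. Then $c\diamond Y_\varepsilon=m+\tau\sigma(W-\bar w)$, where $\tau=\varepsilon$ in the location case. In the scale case, $\sigma\bar w\geq-\mu$ and (d) give
\[
\tau=\frac{\varepsilon m}{\mu+\varepsilon\sigma\bar w}\leq\frac{2\varepsilon m}{\mu}\leq2e\varepsilon(1+|z|)\qquad\text{for }\varepsilon\leq\tfrac12.
\]
By \eqref{claim2}, $c\diamond Y_\varepsilon\in[a,b]$ on $B$ as soon as $2eC\varepsilon\leq1$. Lemma~\ref{jensen} completes the proof.
\end{proof}

\begin{corollary}\label{constant}
Let $X$ and $Y$ be log-concave, let $T\in\Q$, and let $n$ be arbitrary.
\begin{enumerate}
\item In the location case, if $X-\mu_X\geq_{cx}Y-\mu_Y$ and $T$ is positively homogeneous of degree one, then $T(\F_n)\geq_{st}\varepsilon_0T(\G_n)$.
\item In the scale case, if $X\geq_LY$ and $G$ is regular, then $T(\F_n)$ stochastically dominates the value of $T$ on a sample of size $n$ from $(1-\varepsilon_0)\mu_Y+\varepsilon_0Y$.
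\end{enumerate}
\end{corollary}
\begin{proof}
By invariance we may equalize the means, and then combine Theorems~\ref{main} and~\ref{univ}. It remains to check that $Y_{\varepsilon_0}$ is regular in the scale case. A log-concave density $e^{-V}$ is regular exactly when $yV'(y)$ is nondecreasing inside the support, $V'$ being the right derivative. Then $(y+k)V'(y)$ is nondecreasing for every $k\geq0$, so $Y+k$ and its positive multiples are regular.
\end{proof}

We have not tried to find the best value of $\varepsilon_0$.

\subsection{Remarks on the assumptions}\label{sec:remarks}

\textit{The three orders are different.} Let $X$ be uniform on $(0,1)$ and let $Y$ have density $g(y)=6y(1-y)$, so that $X\geq_{cx}Y$. The CDF $G_\varepsilon$ of $Y_\varepsilon$ equals $F^{-1}\circ G_\varepsilon$ and has zero derivative at the right end of its support. Hence $X\geq_{tr}Y_\varepsilon$ fails for every $\varepsilon\in(0,1]$, in both settings, although $X\win Y_\varepsilon$ for $\varepsilon\leq\varepsilon_0$. On the other hand, $\max yg(y)=8/9$. In the scale case, for $p=\one_{[1-\eta,1]}$ and small $\eta$, this gives $M_G(p)\leq-\frac89\log(1-\eta)<\eta\leq M_F(p)$. So $X\geq_LY$ does not imply $X\win Y$, even for regular distributions.

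\textit{No other transform order gives Corollary~\ref{indices}.} Whatever transform order is chosen, both parts of Theorem~1 of \cite{lao} require that applying $F^{-1}\circ G$ to a sample does not decrease $T$. For $n\geq2$ and $y<y'$, the Gini index of $(y,\ldots,y,y')$ is a strictly increasing function of $y'/y$. For this index, the requirement therefore forces $X\geq_*Y$.

\textit{The functionals must be restricted.} For $0<u<v<1$, the ratio $F^{-1}(v)/F^{-1}(u)$ preserves the star order. If its sample versions under log-concave $F$ and $G$ are stochastically ordered for all $u$, $v$ and $n$, then letting $n\to\infty$ gives $X\geq_*Y$. Differences of quantiles do the same for the dispersive order.

\textit{Log-concavity of $F$ cannot be dropped.} In the location case, let $g(y)=2y$ on $[0,1]$. Let $F$ have density $f=3/2$ on three closed intervals of length $2/9$, separated by gaps of length 4. We check that $\E\,p(X)\leq M_G(p)$ for every window. We may shrink $[a,b]$ so that its ends lie in the support of $F$, and normalize $p$ to have maximum 1. If $a$ and $b$ lie in the same interval, the inequality holds because $g\geq14/9>3/2$ on $[7/9,1]$. Otherwise $b-a\geq4$. With $\kappa=|\lambda|$ and $J=\int_0^{2/9}e^{-\kappa x}\,dx\leq2/9$, we then have
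\[
\E\,p(X)\leq\tfrac32J(1+2e^{-4\kappa})\leq\max\{\tfrac{14}9J,\,e^{-\kappa}\}\leq M_G(p).
\]
The middle step follows from $e^4>54$ if $\kappa\geq1$. If $\kappa\leq1$, it follows from $e^\kappa+2e^{-3\kappa}\leq3$, which holds by convexity. So $X\win Y$. However, as $t\downarrow0$, $P(|X_1-X_2|\leq t)/(2t)$ tends to $\int f^2=3/2$, whereas the limit for $G$ is $\int g^2=4/3$. The range thus violates statement 2 of Theorem~\ref{main} for $n=2$.

We do not know whether the window order suffices for Lorenz-preserving functionals that are not quasi-convex, or whether log-concavity of $\log Y$ can be omitted in the scale case.

\section{Application to goodness-of-fit tests}\label{sec:tests}

Let $G$ be a regular distribution, specified up to scale or location, and let the data come from a regular $F$. Take $T\in\Q$ and compute critical values under $G$. By Theorem~\ref{main}, a test that rejects for large values of $T$ keeps its level over the composite hypothesis $G\win F$, so $G$ is least favorable for this hypothesis. Likewise, a test of fit to $G$ that rejects for small values of $T$ is unbiased against every $F$ such that $G\win F$. By necessity, this class of regular distributions cannot be enlarged if either property is to hold for all $T\in\Q$, all levels and all sample sizes.

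\subsection{An example: testing uniformity}

Consider the hypothesis that the data are uniform on $(0,\theta)$, with $\theta$ unknown, against rescaled beta alternatives. We work in the scale case.

\begin{proposition}\label{beta}
Let $X$ be uniform on $(0,1)$. Let $Y$ have density $g$ proportional to $y^{\alpha-1}(1-y)^{\beta-1}$ on $(0,1)$, where $\alpha\geq1$ and $\beta\geq13$. Then $X\win Y$ if and only if $\alpha\geq\beta$, whereas $X\geq_*Y$ never holds.
\end{proposition}
\begin{proof}
Both distributions are regular. The function $F^{-1}\circ G(y)/y=G(y)/y$ has derivative $-1$ at $y=1$, so the star order fails. If $X\win Y$, apply Theorem~\ref{main} to $T(x)=x_{(n)}/\bar x$ and let $n\to\infty$. This gives $2\geq(\alpha+\beta)/\alpha$, that is, $\alpha\geq\beta$.

For $\alpha\geq\beta$, the beta distribution with parameters $(\beta,\beta)$ dominates the one with parameters $(\alpha,\beta)$ in the convex transform order \citep{aow}, hence in the star order. By \eqref{trwin} and transitivity, it remains to treat $\alpha=\beta$.

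In that case $1/g(1/2)=\int_0^1(4y(1-y))^{\beta-1}\,dy$ decreases in $\beta$, so $g(1/2)\geq26\binom{26}{13}4^{-13}>4$. The variable $L=|\log(Y/(1-Y))|$ has a log-concave density, proportional to $\cosh(l/2)^{-2\beta}$ on $l>0$, whose value at 0 is $g(1/2)/2>2$. Its hazard rate is nondecreasing, so $P(L>l)\leq e^{-2l}$. For $0<d<1/2$, take $l=-\log(1-2d)$. The event $B_d=\{|2Y-1|\leq d/(1-d)\}=\{L\leq l\}$ then satisfies
\begin{equation}\label{Bd}
P(B_d)\geq1-(1-2d)^2=4d(1-d).
\end{equation}

Take a window with $\E\,p(X)>0$. Truncating it at 1 preserves $\E\,p(X)$ and does not increase $M_G(p)$, so assume $b\leq1$. With $m$ and $q$ as in Lemma~\ref{jensen}, put $\ell=b-a<1$, $d=\min(m-a,b-m)$ and $x=1-2d/\ell\in[0,1)$. By \eqref{qmin},
\[
q\leq\ell\,e^{-sx}\,\frac{\sinh s}{s}\qquad\text{for every }s\geq0,
\]
the fraction being 1 at $s=0$. If $x\leq1/2$, take $s=3x$ and use $\sinh s/s\leq e^{s^2/6}$ to get $q/\ell\leq e^{-3x^2/2}\leq1-x^2$. If $x\geq1/2$, take $s=1/(1-x)$ to get $q/\ell\leq e(1-x)/2\leq1-x^2$. In either case, by \eqref{Bd},
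\[
q\leq\ell(1-x^2)=4d(1-d/\ell)\leq P(B_d).
\]
Let $c=2m$. By symmetry, $\E[cY\mid B_d]=m$. On $B_d$ we have $|cY-m|\leq md/(1-d)\leq d$, because $m+d\leq1$, so $cY\in[a,b]$. Lemma~\ref{jensen} gives $X\win Y$.
\end{proof}

Thus, the tests that reject uniformity for small values of the Gini index, of the Greenwood statistic, or of any other member of $\Q$, are unbiased against all beta alternatives with $\alpha\geq\beta\geq13$, at every level and every sample size. None of these alternatives is dominated by the uniform distribution in the star order. The bound 13 comes from our estimates and is not claimed to be optimal, but some bound is needed: the first example of Subsection~\ref{sec:remarks} shows that the conclusion fails for $\alpha=\beta=2$.

\end{document}
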